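# Neural Collapse by Rigid Translation: A Short Proof of the Central Path Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Papyan, and Donoho (2022) showed that renormalized gradient flow of the mean squared error (MSE) loss, with the classifier kept optimal, has closed-form dynamics leading to Neural Collapse (NC). We prove their theorem in three short steps. (I) The normal equations split the gradient into a translation of each class, which is tangent to the constraint manifold, and a term normal to it. (II) We write down the whole trajectory and check it by substitution. (III) We read the four NC properties off this formula. The argument needs no change of coordinates, spectral formula for the loss, or derivative of a singular value decomposition (SVD). It also resolves an ambiguity in the flow. The published dynamics, including their constants, are those of the orthogonal tangent projection. The oblique projection printed in the original appendix also yields NC, but with growth $t^{1/2}$ in place of $t^{1/4}$.

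## 1 Introduction

Classification networks are routinely trained long after they fit their training labels. Papyan, Han, and Donoho (2020) found that the last layer then approaches a highly symmetric configuration, which they named **Neural Collapse**. Han, Papyan, and Donoho (2022), henceforth HPD, gave a model in which this approach can be computed exactly. Our aim is a simpler proof of their main result, HPD's Theorem 3.

There are $C\ge2$ classes with $N$ examples each. The features $x_{i,c}\in\mathbb R^P$, grouped by class, are the columns of $X\in\mathbb R^{P\times CN}$. The one-hot labels form $Y=I_C\otimes\mathbf 1_N^\top$. Define the *class-means* and *residuals* by

$$M=[\mu_1,\dots,\mu_C]=\tfrac1NXY^\top,\qquad R=X-MY.$$

Then

$$X=MY+R,\qquad YY^\top=NI,\qquad RY^\top=0. \tag{1}$$

A linear classifier consists of a matrix $W\in\mathbb R^{C\times P}$, with rows $w_c^\top$, and a bias $b\in\mathbb R^C$.

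### 1.1 Neural Collapse

The global mean and the within-class and between-class covariances are

$$\mu_G=\tfrac1CM\mathbf 1,\qquad \Sigma_W=\tfrac1{CN}RR^\top,\qquad \Sigma_B=\tfrac1C\sum_c(\mu_c-\mu_G)(\mu_c-\mu_G)^\top.$$

Our trajectories will have $\mu_G=0$. In that case, NC consists of the following statements as the training time $t\to\infty$.

**(NC1) Variability collapse.** $\Sigma_B^\dagger\Sigma_W\to0$, where $\dagger$ is the pseudoinverse.

**(NC2) Simplex equiangular tight frame (ETF).** For $c\ne c'$,

$$\frac{\langle\mu_c,\mu_{c'}\rangle}{\|\mu_c\|\,\|\mu_{c'}\|}\to-\frac1{C-1},\qquad \|\mu_c\|-\|\mu_{c'}\|\to0.$$

**(NC3) Self-duality.** $w_c/\|w_c\|-\mu_c/\|\mu_c\|\to0$.

**(NC4) Nearest class center.** The rules $\arg\max_c(\langle w_c,h\rangle+b_c)$ and $\arg\min_c\|h-\mu_c\|$ agree in the limit.

HPD do not specify the mode of convergence in (NC4). We prove that the rules eventually agree at all the moving training features, and at each fixed $h$ outside finitely many hyperplanes of limiting ties.

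### 1.2 MSE loss and renormalized gradient flow

Without weight decay, the loss and its value on the *central path* are

$$\mathcal L(W,b,X)=\frac1{2CN}\|WX+b\mathbf 1^\top-Y\|_F^2,\qquad \mathcal L_{\rm LS}(X)=\min_{W,b}\mathcal L(W,b,X).$$

When $\Sigma_W$ is invertible, the rows of $X$ together with $\mathbf 1^\top$ are linearly independent. The minimizer is then unique and smooth in $X$. From now on, $(W,b)$ denotes this minimizer.

HPD replace centered features $\bar H$, with invertible within-class covariance, by the *renormalized features* $X=\Sigma_W(\bar H)^{-1/2}\bar H$. Their signal-to-noise ratio (SNR) matrix is the class-means matrix $M$ of $X$. Renormalized features lie on

$$\mathcal X=\{X: RR^\top=CN\,I\}.$$

This smooth manifold is the product of a Euclidean space, for $M$, and a scaled Stiefel manifold, for $R$. Differentiating the constraint and using (1) gives its tangent space:

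$$T_X\mathcal X=\{Z: RZ^\top+ZR^\top=0\}. \tag{2}$$

The *continually renormalized gradient flow* is

$$\frac{d}{dt}X=-\Pi_X\big(\nabla\mathcal L_{\rm LS}(X)\big), \tag{3}$$

where $\Pi_X$ is the orthogonal projection onto $T_X\mathcal X$ for the Frobenius inner product. Section 3.2 treats the other projection that occurs in HPD.

### 1.3 Contributions

- We find the *tangent and normal parts of the gradient* by inspection. This shows that the flow translates each class rigidly. (Section 2)
- We give the *entire feature trajectory* and deduce every conclusion of HPD's theorem from it. (Section 3.1)
- We solve the flow for the *oblique projection* by the same argument. (Section 3.2)

## 2 Decomposition of MSE gradient

Adding $AY$ to $X$ translates class $c$ by the $c$-th column of $A$. This leaves $R$ unchanged, so it is a motion within $\mathcal X$. The next lemma shows that the projected gradient is such a motion.

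**Lemma 1 (Decomposition of Gradient; Proof in Appendix A).** *Let $X\in\mathcal X$ have zero global mean, and let $M=\sum_j\omega_ju_jv_j^\top$ be an SVD. Then*

$$b=\tfrac1C\mathbf 1,\qquad W^\top=\sum_j\frac{\omega_j}{C+\omega_j^2}\,u_jv_j^\top, \tag{4}$$

*and*

$$-CN\,\nabla\mathcal L_{\rm LS}(X)=W^\top Y-W^\top WX=\underbrace{W^\top(I-WM)Y}_{\text{tangent}}-\underbrace{W^\top WR}_{\text{normal}}. \tag{5}$$

*Consequently,*

$$-\Pi_X\big(\nabla\mathcal L_{\rm LS}(X)\big)=\sum_j\frac{\omega_j}{N(C+\omega_j^2)^2}\,u_jv_j^\top Y. \tag{6}$$

Equation (6) suggests looking for a solution in which only the numbers $\omega_j$ move.

## 3 Explicit trajectory on central path

**Theorem 1 (NC on the Central Path; HPD, Theorem 3).** *Let $X_0\in\mathcal X$ have zero global mean, and let its class-means matrix $M_0$ have rank $C-1$. Then the flow (3) has a unique solution for all $t\ge0$. This solution and its least-squares classifier satisfy (NC1)–(NC4), with the dynamics and limits in Proposition 1 and Corollaries 1–2 below.*

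These are HPD's hypotheses. The rank condition appears in their Definition 2.

### 3.1 Dynamics of features

Fix an SVD of the *initial* class-means, $M_0=\sum_{j=1}^{C-1}\omega_j(0)u_jv_j^\top$. Repeated singular values are allowed. Put

$$F(\omega)=C^2N\log\omega+CN\omega^2+\tfrac N4\omega^4,\qquad a_j=F(\omega_j(0)).$$

**Proposition 1 (Feature Trajectory; Proof in Appendix B.1).** *The unique solution of (3) is*

$$X_t=R_0+\sum_{j=1}^{C-1}\omega_j(t)\,u_jv_j^\top Y,\qquad\text{where}\quad F(\omega_j(t))=a_j+t. \tag{7}$$

*In particular, the residuals, the global mean, and the singular vectors of the SNR matrix $M_t$ are constant.*

The scalar equation in (7) is HPD's Proposition 2, with their constants $c_1=C^2N$, $c_2=CN$, and $c_3=N/4$.

**Corollary 1 (Singular Values; Proof in Appendix B.2).** *As $t\to\infty$:*

1. *$\omega_j(t)\to\infty$ and $\omega_j(t)/(4t/N)^{1/4}\to1$ for every $j$.*
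2. *$\omega_{\max}(t)-\omega_{\min}(t)\to0$, and hence $\omega_{\max}(t)/\omega_{\min}(t)\to1$.*

HPD state the limit of the ratio. We also record the difference, because (NC2) asks for a difference of diverging norms to vanish.

**Corollary 2 (Neural Collapse; Proof in Appendix B.3).** *The matrix $E=\sum_{j=1}^{C-1}u_jv_j^\top$ is a Simplex ETF, in that $E^\top E=I-\frac1C\mathbf 1\mathbf 1^\top$. Moreover,*

$$\frac{M_t}{\omega_{\max}(t)}\to E,\qquad \frac{X_t}{\omega_{\max}(t)}\to E\otimes\mathbf 1_N^\top, \tag{8}$$

*and (NC1)–(NC4) hold.*

### 3.2 Choice of projection

HPD's main text does not say which projection onto $T_X\mathcal X$ is meant. The proof of their Lemma 4 treats it as self-adjoint, hence orthogonal. Their Proposition 4, however, gives the formula

$$\widetilde\Pi_X(Z)=Z-\frac1{2CN}(RZ^\top+ZR^\top)X, \tag{9}$$

which they relate to whitening after each gradient step. This projection is oblique: it annihilates $X$, whose inner product with the tangent vector $MY$ is $N\|M\|_F^2>0$. The two choices give different dynamics, and our argument covers both.

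**Proposition 2 (Oblique Projection; Proof in Appendix C).** *Replace $\Pi_X$ by $\widetilde\Pi_X$ in (3). Then Proposition 1 holds with $F$ replaced, also in the definition of $a_j$, by*

$$\widetilde F(\omega)=C^2N\log\omega+\tfrac{CN}2\omega^2.$$

*Corollary 1 holds with $(2t/(CN))^{1/2}$ in place of $(4t/N)^{1/4}$, and Corollary 2 holds unchanged.*

Thus HPD's theorem holds as stated for the orthogonal projection. For (9), the scalar equation and growth rate need correcting, and all the other conclusions remain valid.

## 4 Related Works

The model, the theorem, and the constancy of the singular vectors are due to HPD. Their Appendix D is the only earlier proof we know. The table compares the two arguments, using HPD's numbering on the left.

| Ingredient of the original proof | Replacement here |
|---|---|
| Invariance and aligned SNR coordinates | Not needed |
| Spectral formula for the loss (Lemma 1) | Not needed |
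| Projection formula, SVD differentials, and row-wise flow (Proposition 4, Lemmas 3–4) | The identity (5) |
| Separate dynamics of singular values and vectors (Lemmas 5–6) | Substitution of (7) into (6) |
| Characterization of Simplex ETFs (Lemma 7) | One Gram matrix |
| Theorem 1 of Papyan et al. (2020), for (NC3)–(NC4) | Direct limits from (4) and (7) |

HPD separate means from residuals to decompose the *loss* in their Theorem 2. We apply the same separation to the *gradient*. Both terms on the right of (5) appear, in coordinates, in their Lemma 4, where the normal term is retained in the velocity. That term has zero class-means, which explains why their scalar equation agrees with ours.

Our tools are classical. The least-squares classifier appears in Webb and Lowe (1990). Differentiating with the optimal linear parameters held fixed is the envelope principle of variable projection (Golub and Pereyra, 1973), which Galashov et al. (2025) apply to last layers. The tangent and normal spaces of Stiefel manifolds are described by Edelman, Arias, and Smith (1998). Solutions with fixed singular vectors were used by Saxe, McClelland, and Ganguli (2014), and for NC by Mixon, Parshall, and Pi (2020).

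Tirer, Huang, and Niles-Weed (2023) prove decay of within-class variability for a different central path flow, which has weight decay and no renormalization. They also observe that a pseudoinverse identity in HPD's proof of (NC1) fails for general $\Sigma_W$. The theorem concerns renormalized features, for which $\Sigma_W=I$, and we do not use that identity.

## 5 Conclusion

Under renormalized gradient flow on the central path, every class keeps its initial shape. The class-means move apart, while their distance from an expanding regular simplex tends to zero. All four NC properties follow from this description and the formula for the least-squares classifier.

## Reproducibility Statement

Appendices A and B contain the full proof of Theorem 1, and Appendix C treats the oblique variant. Beyond elementary linear algebra and calculus, the proofs use only uniqueness of integral curves of a smooth vector field. No result of HPD is assumed.

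## References

- A. Edelman, T. A. Arias, and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.*, 20(2):303–353, 1998.
- A. Galashov, N. Da Costa, L. Xu, P. Hennig, and A. Gretton. Closed-form last layer optimization. arXiv:2510.04606, 2025.
- G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 10(2):413–432, 1973.
- X. Y. Han, V. Papyan, and D. L. Donoho. Neural collapse under MSE loss: Proximity to and dynamics on the central path. *ICLR*, 2022. arXiv:2106.02073.
- D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
- V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40):24652–24663, 2020.
- A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
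- T. Tirer, H. Huang, and J. Niles-Weed. Perturbation analysis of neural collapse. *ICML*, 2023. arXiv:2210.16658.
- A. R. Webb and D. Lowe. The optimised internal representation of multilayer classifier networks performs nonlinear discriminant analysis. *Neural Networks*, 3(4):367–375, 1990.

## Appendix A: Lemma 1

*Proof.* Since $X\mathbf 1=0$, the normal equations read $b=\frac1C\mathbf 1$ and $XX^\top W^\top=XY^\top$. By (1), $XX^\top=N(CI+MM^\top)$ and $XY^\top=NM$. Hence

$$W^\top=(CI+MM^\top)^{-1}M.$$

This gives (4). It also gives $W^\top b=0$, because $M\mathbf 1=0$.

The derivatives of $\mathcal L$ in $W$ and $b$ vanish at the minimizer, so the chain rule yields

$$-CN\,\nabla\mathcal L_{\rm LS}(X)=W^\top(Y-WX-b\mathbf 1^\top)=W^\top Y-W^\top WX.$$

Substituting $X=MY+R$ gives the identity (5).

By (2), every matrix $AY$ is tangent, since $RY^\top=0$. Every matrix $SR$ with $S$ symmetric is normal: for tangent $Z$, the matrix $RZ^\top$ is antisymmetric, so $\langle SR,Z\rangle_F=\operatorname{tr}(SRZ^\top)=0$. Thus $\Pi_X$ keeps only the term $W^\top(I-WM)Y$ of (5). Finally, (4) gives

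$$W^\top(I-WM)=\sum_j\frac{\omega_j}{C+\omega_j^2}\Big(1-\frac{\omega_j^2}{C+\omega_j^2}\Big)u_jv_j^\top=\sum_j\frac{C\omega_j}{(C+\omega_j^2)^2}\,u_jv_j^\top,$$

which proves (6). ∎

## Appendix B: Theorem 1

### B.1 Proof of Proposition 1

We have

$$F'(\omega)=\frac{N(C+\omega^2)^2}{\omega}>0,$$

and $F$ maps $(0,\infty)$ onto $\mathbb R$. So (7) defines smooth positive functions $\omega_j(t)$ for all $t\ge0$, with $\dot\omega_j=1/F'(\omega_j)$.

The curve (7) starts at $X_0$ and has residuals $R_0$, so it stays in $\mathcal X$. Its class-means have the SVD $M_t=\sum_j\omega_j(t)u_jv_j^\top$. Since $M_0\mathbf 1=0$, each $v_j$ is orthogonal to $\mathbf 1$, so the global mean stays zero. Lemma 1 therefore applies at every time, and

$$\frac d{dt}X_t=\sum_j\frac{u_jv_j^\top Y}{F'(\omega_j(t))}=-\Pi_{X_t}\big(\nabla\mathcal L_{\rm LS}(X_t)\big).$$

The vector field in (3) is smooth on $\mathcal X$, so this is the only solution. ∎

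### B.2 Proof of Corollary 1

We have $\omega_j(t)=F^{-1}(a_j+t)\to\infty$, and $F(\omega)\sim N\omega^4/4$ gives the rate. By the mean value theorem, for some $\xi\ge\omega_{\min}(t)$,

$$|\omega_j(t)-\omega_k(t)|=\frac{|a_j-a_k|}{F'(\xi)}.$$

This tends to zero because $F'(\xi)\to\infty$ as $\xi\to\infty$. ∎

### B.3 Proof of Corollary 2

The $C-1$ vectors $v_j$ form an orthonormal basis of $\mathbf 1^\perp$, so

$$E^\top E=\sum_jv_jv_j^\top=I-\tfrac1C\mathbf 1\mathbf 1^\top.$$

The columns $e_c$ of $E$ thus have common length $\rho=\sqrt{1-1/C}$ and pairwise cosines $-1/(C-1)$.

Write $s=\omega_{\max}(t)$. Corollary 1 gives $\omega_j-s\to0$ and $s\omega_j/(C+\omega_j^2)\to1$. By (7) and (4),

$$\mu_c=se_c+o(1),\qquad x_{i,c}=se_c+O(1),\qquad sw_c=e_c+o(1). \tag{10}$$

Dividing the first two relations by $s$ proves (8).

**(NC1).** Since $\Sigma_W=I$ and $\Sigma_B=M_tM_t^\top/C$, we have $\Sigma_B^\dagger\Sigma_W=C\sum_j\omega_j^{-2}u_ju_j^\top\to0$.

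**(NC2) and (NC3).** By (10), $\|\mu_c\|=s\rho+o(1)$ for every $c$, and both $\mu_c/\|\mu_c\|$ and $w_c/\|w_c\|$ tend to $e_c/\rho$.

**(NC4).** All biases are equal, so the linear rule and the nearest-center rule maximize over $c$, respectively,

$$\langle sw_c,h\rangle\qquad\text{and}\qquad\Big\langle\frac{\mu_c}s,h\Big\rangle-\frac{\|\mu_c\|^2-s^2\rho^2}{2s}.$$

By (10), both scores equal $\langle e_c,h\rangle+o(1)(1+\|h\|)$, uniformly in $h$. For fixed $h$ outside the hyperplanes $(e_c-e_{c'})^\perp$, $c\neq c'$, both rules therefore eventually return $\arg\max_c\langle e_c,h\rangle$. For a training feature $h=x_{i,c}$, the errors are $o(s)$, whereas $\langle e_c-e_{c'},h\rangle=s+O(1)$ for every $c'\ne c$. Both rules then eventually return $c$.

This proves Corollary 2 and completes the proof of Theorem 1. ∎

## Appendix C: Proposition 2

*Proof.* Since $RY^\top=0$ and $XR^\top=CN\,I$, the map (9) fixes every $AY$ and annihilates every $SX$ with $S$ symmetric. Applying it to the middle expression in (5) gives

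$$-\widetilde\Pi_X\big(\nabla\mathcal L_{\rm LS}(X)\big)=\frac{W^\top Y}{CN}=\sum_j\frac{u_jv_j^\top Y}{\widetilde F'(\omega_j)},\qquad \widetilde F'(\omega)=\frac{CN(C+\omega^2)}{\omega}.$$

The projection $\widetilde\Pi_X$ is smooth in $X$. The function $\widetilde F$ maps $(0,\infty)$ onto $\mathbb R$, and its derivative is positive and tends to infinity as $\omega\to\infty$. Appendix B therefore applies with $\widetilde F$ in place of $F$. The new rate follows from $\widetilde F(\omega)\sim CN\omega^2/2$. ∎
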